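# Identifiability of Cyclic Linear Hidden Markov Models and Poncelet Polygons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Cyclic Linear Hidden Markov Model is trained on contours whose starting points have been lost. We ask whether such data determine the model. For $n\ge3$ states with pairwise distinct emission distributions, we prove that the probabilities of the cyclic sequences of lengths $n$ and $n+1$ determine it among $n$-state models, with one family of exceptions: the emission distributions lie on a line and, lifted to a parabola, form a Poncelet polygon. Without self transitions, every model in this family has the same output distribution as its reversal. No further model shares that distribution, except that projectively regular polygons come in classes of $\varphi(n)$ models. If every state has a self transition and adjacent states have different emission distributions, the model is always identifiable.

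**Keywords:** Cyclic Sequences, Hidden Markov Models, Identifiability, Poncelet Polygons.

## 1 Introduction

A closed contour can be coded as a sequence of symbols, but nothing in the contour says which symbol comes first. Palazón, Marzal and Vilar [1] deal with this by means of Cyclic Linear Hidden Markov Models (CLHMMs), which are left-to-right models taken up to a cyclic shift of their states. They give algorithms to score and to train them.

Training presupposes that the data can tell models apart. Can two different CLHMMs generate exactly the same distribution of cyclic sequences? If so, no training procedure can choose between them, however many contours it receives.

The general theory of identifiability does not settle this. The results of Allman, Matias and Rhodes [2] hold for generic parameters. Mixtures of $K$ product distributions are identifiable when $2K-1$ variables each separate the components [3], but the shortest outputs of an $n$-state CLHMM form a mixture of $n$ products on only $n$ variables. In multireference alignment, a generic real signal is recovered from the third moments of its noisy cyclic shifts [4]. There, Gaussian noise gives access to every polynomial invariant of the signal, whereas one discrete symbol per state gives only the multilinear ones. Circular trace reconstruction [5] also uses cyclic statistics, but its unknown is a discrete string.

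We determine exactly when the shortest outputs of a model with distinct emissions are ambiguous. This happens for the polygons of Poncelet's porism [6], which are inscribed in one conic and circumscribed about another. We then show what longer outputs add.

Elliptic curves are known to cause tensors to have two decompositions. Bocci and Chiantini [7] found this for five binary variables, and the same mechanism underlies our Lemma 5. Our contribution is to identify its cyclic instances for every $n$, and to prove that, for distinct emissions, they and the regular star polygons are the only ambiguities. From Artin, Tate and Van den Bergh [8] we borrow the passage between trilinear relations and curves of bidegree $(2,2)$. The dimension count of Section 4 is of the classical Cayley–Bacharach type.

Section 2 states the problem and Section 3 describes the exceptional models. Sections 4 and 5 treat the shortest sequences and the longer ones. Section 6 gives examples and Section 7 concludes.

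## 2 Cyclic Linear HMMs as Sources of Cyclic Sequences

A Linear HMM (LHMM) $\lambda$ over a finite alphabet $\Sigma$ visits states $0,\dots,n-1$ in order and then stops. State $i$ emits a symbol with distribution $b_i\in\mathbb R^\Sigma$. It then repeats with probability $a_i\in[0,1)$ and is left otherwise. We read state indices modulo $n$. As in [1], $\sigma$ is the cyclic shift, $[x]$ is the set of shifts of a sequence $x$, and the CLHMM $[\lambda]$ is the set of shifts of the list $(a_i,b_i)$.

**Definition 1.** The probability of a cyclic sequence is $\Pr_\lambda[x]=\sum_{y\in[x]}\Pr_\lambda(y)$, where $\Pr_\lambda(y)$ is the probability that $\lambda$ outputs $y$. The model is *identifiable* if every $\mu$ that gives the same probabilities to all cyclic sequences satisfies $[\mu]=[\lambda]$.

This is the distribution of the data, not the Viterbi score of [1]. It determines $n$, which is the length of the shortest possible output.

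**Problem 1.** Which CLHMMs are identifiable, and from which lengths?

For vectors $z_0,\dots,z_{m-1}\in\mathbb R^\Sigma$, put
$$F_m(z_0,\dots,z_{m-1})=\sum_{x\in\Sigma^m}\ \sum_{s=0}^{m-1}\Pr\nolimits_\lambda(\sigma^s x)\prod_{t=0}^{m-1}z_t(x_t).$$
The inner sum of probabilities is $(m/|[x]|)\Pr_\lambda[x]$. Hence knowing $F_m$ is the same as knowing the probabilities of the cyclic sequences of length $m$. With $\ell_i(z)=b_i\cdot z$ and $\kappa=\prod_i(1-a_i)$,
$$F_n=\kappa\sum_{r=0}^{n-1}\prod_{t=0}^{n-1}\ell_{t+r}(z_t).\tag{1}$$

**Lemma 1.** $F_n$ determines $\kappa$ and the multiset $\{b_0,\dots,b_{n-1}\}$.

*Proof:* We have $F_n(z,\dots,z)=n\kappa\prod_i\ell_i(z)$. Factorisation is unique, and the factors are normalised by $\ell_i(\mathbf 1)=1$. ∎

The difficulty therefore lies in the order of the states.

## 3 Poncelet Models

Suppose that the $b_i$ are distinct and lie on a line, and let $p_i$ be an affine coordinate of $b_i$ on that line. For a binary alphabet the $b_i$ always lie on a line, and $p_i$ can be the probability of emitting 1.

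**Definition 2.** Such a model is *Poncelet* if some nonzero symmetric polynomial $Q(x,y)$, of degree at most 2 in each variable, satisfies $Q(p_i,p_{i+1})=0$ for all $i$. It is *regular* if a complex Möbius map sends each $p_i$ to $\omega^i$, for some primitive $n$-th root of unity $\omega$. A model whose emissions are not collinear is neither.

Both notions are independent of the coordinate. Allowing complex coefficients in $Q$ changes nothing, since we can take real or imaginary parts. Regular models are Poncelet, by pulling back $(y-\omega x)(x-\omega y)$.

To explain the name, consider the polygon with vertices $(p_i,p_i^2)$ on a parabola. The chord through $(x,x^2)$ and $(y,y^2)$ has line coordinates $(x+y,-1,-xy)$. The polynomials $Q$ are exactly the quadratic forms in these coordinates. So the condition says that all side lines are tangent to one conic or, in the degenerate case, that each passes through one of two fixed points.

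## 4 The Shortest Cyclic Sequences

Let $n\ge3$ and let the $b_i$ be pairwise distinct. Choose $c\in\mathbb R^\Sigma$ so that the numbers $p_i=\ell_i(c)$ are distinct. Let $V=\{p_0,\dots,p_{n-1}\}$ and let $\alpha$ be the cyclic permutation $p_i\mapsto p_{i+1}$. Substituting $z_t=X_t\mathbf 1-c$ in (1) gives $\kappa f_\alpha$, where
$$f_\alpha(X_0,\dots,X_{n-1})=\sum_{v\in V}\prod_{t=0}^{n-1}(X_t-\alpha^tv).$$
We must find all cyclic permutations $\beta$ of $V$ with $f_\beta=f_\alpha$. In the following lemmas, $V$ may be any set of $n$ complex numbers.

**Lemma 2.** Suppose that $f_\alpha=f_\beta$.

(a) The equality persists when $V$, $\alpha$ and $\beta$ are transported by a Möbius map that is finite on $V$.

(b) For every $v\in V$,
$$\frac1{v-\alpha v}+\frac1{v-\alpha^{-1}v}=\frac1{v-\beta v}+\frac1{v-\beta^{-1}v}.\tag{2}$$

(c) Either $\alpha=\beta$, or $\alpha v\ne\beta v$ for every $v$.

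*Proof:* (a) For a Möbius map $M$ with denominator $d$, the difference $M(X)-M(u)$ is a constant times $(X-u)/(d(X)d(u))$. Every summand of $f_\alpha$ and $f_\beta$ is therefore multiplied by the same factor.

(b) Put $X_t=v+y_t$ and $K_v=\prod_{u\ne v}(v-u)$. A summand of $f_\alpha$ contains $y_0y_1$ only if it has $v$ in position 0 or 1. So the coefficient of $y_0y_1$ is $K_v$ times the left side of (2).

(c) If $\alpha v=\beta v$, then (2) gives $\alpha^{-1}v=\beta^{-1}v$. Thus $\alpha$ and $\beta$ also agree at $\alpha^{-1}v$, and so on around the cycle. ∎

In Lemmas 3 to 7 we assume that $\alpha v\neq\beta v$ for every $v$. Let $Z\subset\mathbb C^n$ consist of the $2n$ points $(\alpha^tv)_{0\le t<n}$ and $(\beta^tv)_{0\le t<n}$, for $v\in V$. Denote the coordinates by $x_0,\dots,x_{n-1}$. Let $\varepsilon$ be $+1$ on the points of the first kind and $-1$ on the others. Comparing coefficients shows that $f_\alpha=f_\beta$ if and only if
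$$\sum_{P\in Z}\varepsilon(P)f(P)=0\quad\text{for every multilinear polynomial }f.\tag{3}$$
Here *multilinear* means of degree at most one in each variable.

Let $h(k)$ be the dimension of the space of functions on $Z$ given by multilinear polynomials in $k$ consecutive coordinates. Since $Z$ is invariant under cyclic shifts, it does not matter which $k$ consecutive coordinates we take.

**Lemma 3.** Fix $v\in V$ and $1\le k\le n$. Put $y_t=x_t-v$ and consider the $2k$ polynomials
$$g=y_0\cdots y_{k-1},\qquad g_t=\frac g{y_t}\quad(0\le t<k),\qquad g'_t=\frac g{y_{t-1}y_t}\quad(1\le t<k).$$
If a linear combination of them vanishes on $Z$, then all its coefficients are zero, except possibly that of $g$. Moreover, $h(k)\ge2k$ for $k<n$.

*Proof:* Each point of $Z$ has exactly one coordinate equal to $v$. Let $Y_t$ be the pair of points with $x_t=v$. For $t<k$, only $g_t$, $g'_t$ and $g'_{t+1}$ can be nonzero on $Y_t$.

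We descend from $t=k-1$ to $t=1$, so that $g'_{t+1}$ is absent or already has coefficient zero. On $Y_t$ the function $g'_t$ has no zero and $g_t=y_{t-1}g'_t$. The function $y_{t-1}$ takes two different values there, $\alpha^{-1}v-v$ and $\beta^{-1}v-v$. Hence $g_t$ and $g'_t$ both have coefficient zero. Evaluating on $Y_0$ then removes $g_0$. Finally, if $k<n$, then $g$ is nonzero on $Y_k$. ∎

Let $\Gamma=\{(v,\alpha v),(v,\beta v):v\in V\}$. It has exactly two points on each line $x=v$ and on each line $y=v$, for $v\in V$. A *biquadratic* is a nonzero polynomial of degree at most 2 in each of $x,y$. It defines a curve of bidegree $(2,2)$ in $\mathbb P^1\times\mathbb P^1$.

**Lemma 4.** Let $n\ge5$ and let a biquadratic $Q$ vanish on $\Gamma$. Its curve $C$ contains no horizontal or vertical line and is reduced. For $v\in V$, the roots of $Q(v,\cdot)$ are exactly $\alpha v,\beta v$, and those of $Q(\cdot,v)$ are exactly $\alpha^{-1}v,\beta^{-1}v$.

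*Proof:* Suppose that $C$ contains a line $x=u$, with $u\in\mathbb P^1$. At least $n-2\ge3$ values $w\in V$ have $(u,w)\notin\Gamma$. For each of them, the line $y=w$ meets $C$ in three points and hence lies in $C$. But $C$ contains at most two such lines. The case of a line $y=u$ is symmetric.

The statement about roots follows. These roots are simple, so $C$ has no repeated component. ∎

**Lemma 5.** If a symmetric biquadratic vanishes at all the pairs $(v,\alpha v)$, then $f_\alpha=f_{\alpha^{-1}}$.

*Proof:* Take $\beta=\alpha^{-1}$. Any reflection $t\mapsto s-t$ of the coordinate indices modulo $n$ exchanges the two kinds of points of $Z$. Hence (3) holds for every polynomial that is invariant under some reflection. For $n\le4$, every multilinear monomial is of this kind.

Let $n\ge5$. The biquadratic $Q$ vanishes on $\Gamma$. By Lemma 4, both projections $C\to\mathbb P^1$ are finite flat double covers, so exchanging the two points of each fibre is a regular involution. Composing one of these involutions with the exchange of coordinates gives an automorphism
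$$\psi(x,y)=(y,x')$$
of $C$, where $x,x'$ are the roots of $Q(\cdot,y)$. Put $x_t=x\circ\psi^t$. The map $(x_0,\dots,x_{n-1})$ sends $\Gamma$ bijectively onto $Z$.

A multilinear polynomial, once homogenised, gives a section of the line bundle $L=\bigotimes_{t<n}x_t^*\mathcal O(1)$. This bundle has degree $2n$ and has positive degree on every component of $C$. The reduced curve $C$ has arithmetic genus one and trivial dualising sheaf. Thus $h^1(L)=h^0(L^{-1})=0$, and Riemann–Roch gives $h^0(L)=2n$.

Now apply Lemma 3 with $k=n$. The section $g$ is nonzero, because no $x_t$ is constant on a component. So the $2n$ sections $g,g_t,g'_t$ are independent and form a basis. Every multilinear polynomial therefore agrees on $Z$ with a linear combination of them. Each of them is invariant under a reflection, which proves (3). ∎

We turn to the converse. First we produce the curve.

**Lemma 6.** If $n\ge5$ and $f_\alpha=f_\beta$, then some biquadratic vanishes on $\Gamma$.

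*Proof:* The bilinear form $(f,f')\mapsto\sum_Z\varepsilon ff'$ on functions on $Z$ is nondegenerate. By (3), multilinear functions of complementary sets of coordinates are orthogonal, so $h(k)+h(n-k)\le2n$. With Lemma 3, this gives
$$h(k)=2k\qquad(1\le k<n).$$

Since $h(3)=6$, two linearly independent multilinear polynomials $R_i=S_i(x_0,x_1)x_2+T_i(x_0,x_1)$, $i=1,2$, vanish on $Z$. Then $S_1T_2-S_2T_1$ vanishes on $\Gamma$, and we are done unless it is the zero polynomial.

In that case $R_1/R_2$ does not depend on $x_2$. Write $R_i=DU_i$, where $U_1,U_2$ are coprime polynomials in $x_0,x_1$, not both constant. By multilinearity, no variable of $D$ occurs in $U_1$ or $U_2$.

Suppose that both $x_0$ and $x_1$ occur among $U_1,U_2$. Then $D$ depends only on $x_2$ and vanishes at no more than two points of $Z$. By Bézout's theorem, $U_1$ and $U_2$ have at most four common zeros in $\Gamma$. This gives $2n\le6$, a contradiction.

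So $U_1,U_2$ are coprime polynomials in a single variable. They have no common zero, and $D$ vanishes on $Z$. Since $h(2)=4$, $D$ cannot be a polynomial in $x_1,x_2$. It is therefore a polynomial in $x_0,x_2$.

No two of the $n$ zeros $(v,\alpha^2v)$ of $D$ share a coordinate, so $D$ is not a product of one-variable factors. Hence $x_2=M(x_0)$ on $Z$, for a Möbius map $M$ whose denominator $d$ has no zero in $V$. By shift invariance, $x_3=M(x_1)$. Multiplication by $d(x_0)d(x_1)$ now maps the multilinear functions of $x_0,\dots,x_3$ onto the functions of degree at most two in each of $x_0,x_1$. The latter space thus has dimension $h(4)=8$ on $Z$. It is spanned by nine monomials, so they satisfy a relation. ∎

**Lemma 7.** Let $n\ge5$, let $f_\alpha=f_\beta$, and let a biquadratic $Q$ vanish on $\Gamma$. If $Q$ is symmetric, then $\beta=\alpha^{-1}$. Otherwise, in a suitable Möbius coordinate, $\alpha$ and $\beta$ are both multiplications by primitive $n$-th roots of unity.

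*Proof:* If $Q$ is symmetric, Lemma 4 gives $\{\alpha v,\beta v\}=\{\alpha^{-1}v,\beta^{-1}v\}$. Since $\alpha v\ne\alpha^{-1}v$, we get $\beta=\alpha^{-1}$.

In general, Lemma 4 gives $Q(v,v)\ne0$ and
$$\left(\frac1{v-\alpha v}-\frac1{v-\beta v}\right)^2=\frac{\operatorname{disc}_yQ(v,y)}{Q(v,v)^2}.$$
The same formula holds with $\alpha^{-1}$, $\beta^{-1}$ and $Q(y,v)$. By (2), the two left sides are equal. Both discriminants have degree at most four and $n\ge5$, so
$$\operatorname{disc}_yQ(x,y)=\operatorname{disc}_yQ(y,x)\quad\text{identically in }x.\tag{4}$$
This identity survives a simultaneous Möbius change of $x$ and $y$.

Write $Q=S+(x-y)B$, with $S$ and $B$ symmetric and $B$ multilinear, and suppose that $B\ne0$. The polynomial $B$ is determined by the binary quadratic form $B(x,x)$. Move the roots of that form to $0$ and $\infty$ if they differ, and to $\infty$ if they coincide. After scaling $Q$, we have $B=x+y$ or $B=1$. Write $S=s_0(x)+s_1(x)y+s_2(x)y^2$.

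- If $B=1$, then (4) reads $s_1=-2xs_2$. The degree bounds and symmetry force $S=s(x-y)^2+s'$, with constants $s,s'$.
- If $B=x+y$, then (4) reads $s_0=x^2s_2$. They force $S=s(x^2+y^2)+s'xy$.

In both cases the curve contains $(\infty,\infty)$. It contains no point $(v,v)$ with $v\in V$, so $V$ is finite in the new coordinate and Lemma 2 still applies.

In the first case $Q$ is a polynomial in $x-y$. By Lemma 4, $V$ is then closed under a nonzero translation, which is impossible.

In the second case $Q$ is homogeneous of degree two. Hence $0\notin V$, and there are constants $\omega_1\ne\omega_2$ such that, for all $v$,
$$\{\alpha v,\beta v\}=\{\omega_1v,\omega_2v\},\qquad\{\alpha^{-1}v,\beta^{-1}v\}=\{v/\omega_1,v/\omega_2\}.$$
Suppose that $\alpha$ changes its multiplier at some $v$, say $\alpha^{-1}v=v/\omega_2$ and $\alpha v=\omega_1v$. Then (2) becomes
$$\frac{1+\omega_1}{1-\omega_1}=\frac{1+\omega_2}{1-\omega_2},$$
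which forces $\omega_1=\omega_2$. So $\alpha$ uses one multiplier throughout and $\beta$ uses the other. Both are $n$-cycles, so both multipliers have order $n$. ∎

**Theorem 1.** Let $\lambda$ and $\mu$ have $n\ge3$ states, and let the emissions $b_i$ of $\lambda$ be pairwise distinct. The two models give the same probability to every cyclic sequence of length $n$ if and only if they have the same $\kappa$ and, up to a cyclic shift, the emissions of $\mu$ are $b_0,b_k,b_{2k},\dots,b_{(n-1)k}$, where

1. $k=1$; or
2. $k=-1$ and $\lambda$ is Poncelet; or
3. $\gcd(k,n)=1$ and $\lambda$ is regular.

*Proof:* Suppose that the probabilities agree. By Lemma 1, the models have the same $\kappa$ and the same emissions, in cyclic orders $\alpha$ and $\beta$ with $f_\alpha=f_\beta$. Assume that $\alpha\ne\beta$. By Lemma 2(c), they differ everywhere.

We first show that the emissions are collinear. In (1), leave $z_0=z$ free and substitute $z_t=X_t\mathbf 1-c$ only for $t\ge1$. Consider the functions on $Z$ that send $P$ to $\ell_i(z)$, where $p_i=x_0(P)$. The equality of the two $F_n$ says that they are orthogonal, for the form $\sum_Z\varepsilon ff'$, to all multilinear functions of $x_1,\dots,x_{n-1}$. As $z$ varies, they form a space whose dimension is the rank of the emission matrix. By Lemma 3, this rank is at most $2n-2(n-1)=2$. So the $b_i$ lie on a line, with affine coordinate $p_i$.

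For $n\ge5$, Lemmas 6 and 7 now give case 2 or case 3. For $n\le4$, the pairs $\{\alpha^{\pm1}v\}$ and $\{\beta^{\pm1}v\}$ share an element, so they are equal by (2). Hence $\beta=\alpha^{-1}$. The model is Poncelet because a symmetric biquadratic has six coefficients and only $n$ conditions are imposed.

Conversely, case 1 is clear. For collinear emissions, $\ell_i=e+p_ie'$ with fixed linear forms $e,e'$, so $f_\alpha$ and $\kappa$ determine (1). Case 2 thus follows from Lemma 5.

In case 3, Lemma 2(a) lets us take $V$ to be the set of $n$-th roots of unity. For an order $v\mapsto\omega v$, the coefficient of $\prod_{t\notin I}X_t$ is a multiple of $\sum_vv^{|I|}$. This vanishes unless $|I|=0$ or $|I|=n$, and those two coefficients do not depend on the order. ∎

**Corollary 1.** Let $\lambda$ have $n\ge3$ pairwise distinct emissions and no self transitions. The number of CLHMMs with its output distribution is Euler's $\varphi(n)$ if $\lambda$ is regular, 2 if it is Poncelet but not regular, and 1 otherwise.

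*Proof:* All outputs have length $n$. Any model with the same distribution has $n$ states and $\kappa=1$, so it has no self transitions. Different residues $k$ in Theorem 1 give different cyclic orders. ∎

## 5 Longer Cyclic Sequences

One additional symbol reveals every self transition, even when the order is ambiguous.

**Theorem 2.** Under the hypotheses of Theorem 1, suppose that $\lambda$ and $\mu$ give the same probability to every cyclic sequence of length $n$ or $n+1$. Then states with the same emission have the same self transition probability. In particular, if $\lambda$ is not Poncelet, then $[\mu]=[\lambda]$, and so $\lambda$ is identifiable.

*Proof:* Label the states by their values in $V$. An output of length $n+1$ repeats exactly one state $w$, and this state sequence has probability $\kappa a_w$.

Fix $v\in V$ and substitute $z_t=(v+y_t)\mathbf 1-c$ in $F_{n+1}$. Let $E_v$ be the common value of the two sides of (2), and put $C_v=\sum_wa_w(v-w)$. As in Lemma 2(b), every position occupied by $v$ must appear in the monomial. The coefficients of $y_0$ and of $y_0y_1$ are therefore
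$$\kappa K_vC_v\qquad\text{and}\qquad\kappa K_v(a_v+C_vE_v).$$
The term $a_v$ comes from repeating $v$ itself in positions 0 and 1. The nonzero numbers $\kappa$ and $K_v$, and the number $E_v$, are the same for both models. Hence so are $C_v$ and $a_v$. The last assertion follows from Theorem 1. ∎

When every state can repeat, the Poncelet exceptions disappear and the short sequences are not needed.

**Theorem 3.** Let $\lambda$ have $n\ge2$ states, with $a_i>0$ and $b_i\ne b_{i+1}$ for all $i$ modulo $n$. Let $\mu$ be an $n$-state model that gives the same probabilities to all sufficiently long cyclic sequences. Then $[\mu]=[\lambda]$. In particular, $\lambda$ is identifiable.

*Proof:* For either model, let $G(z_1,\dots,z_n)$ be the sum over $N_1,\dots,N_n\ge0$ of $F_{N_1+\dots+N_n}$, evaluated at $N_1$ copies of $z_1$, then $N_2$ copies of $z_2$, and so on. We take $F_0=0$. The two functions $G$ differ by a polynomial.

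The terms of $F_m$ correspond to state paths that go exactly once around the cycle in $m$ steps. Group them by the states $c_j$, lifted to the integers, at which one block ends and the next begins. Put
$$\gamma_i=\frac1{1-a_i\ell_i},\qquad\theta_i=(1-a_i)\ell_i\gamma_i,\qquad W_{i,k}=\theta_i\cdots\theta_{k-1}\gamma_k.$$
Summing geometric series gives the rational function
$$G=\sum_{0\le c_0<n}\ \ \sum_{c_0\le c_1\le\dots\le c_n=c_0+n}\ \prod_{j=1}^nW_{c_{j-1},c_j}(z_j).$$

Choose generic points $\zeta_j$ on the hyperplanes $a_j\ell_j=1$ of $\lambda$. Put $z_j=s_j\zeta_j$ and take the residue at $s_j=1$ in every variable. The result is the same for both models.

By genericity, a term can contribute only if each interval $[c_{j-1},c_j]$ contains a state $u_j$ with the parameters $(a_j,b_j)$ of $\lambda$. Then $u_1\le\dots\le u_n\le u_1+n$. Adjacent emissions of $\lambda$ differ, so all these inequalities are strict, and $u_j=j+r$ for some $r$. Thus a nonzero residue for $\mu$ implies $[\mu]=[\lambda]$.

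For $\lambda$ itself, $r$ must be one of the $N\ge1$ shifts that fix the model. The contributing terms are those with $c_j\in\{j+r,j+r+1\}$ for every $j$. Each such term determines $r$, and its poles are simple. The residue is
$$(-1)^nN\prod_{j=1}^n\left(\theta_j(\zeta_{j+1})+\frac{1-a_j}{a_j}\,\gamma_{j+1}(\zeta_j)\right),$$
with indices modulo $n$. In the $j$-th factor, the first summand does not depend on $\zeta_j$. The second does, because $a_{j+1}>0$ and $\ell_{j+1}$ is not proportional to $\ell_j$. So the residue is nonzero for generic points. ∎

## 6 Examples

**Few states.** Every binary model with three, four or five distinct emissions is Poncelet. This agrees with the fact that every binary cyclic sequence of length at most five equals its reversal.

At length six, reversal moves only $[110100]$ and $[101100]$. Take no self transitions and
$$p=(0.6,\ 0.8,\ 0.7,\ 0.4,\ 0.2,\ 0.3).$$
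The numbers $u_i=10p_i-5$ satisfy $u_i^2-u_iu_{i+1}+u_{i+1}^2=7$, so the model is Poncelet. Direct summation gives both cyclic sequences the probability $0.074016$, as Theorem 1 requires.

**Any number of states.** If $n\vartheta\notin\pi\mathbb Z$, the numbers $u_i=\cos(\vartheta+2\pi i/n)$ are distinct and satisfy
$$u_i^2+u_{i+1}^2-2\cos(2\pi/n)\,u_iu_{i+1}=\sin^2(2\pi/n).$$
So $p_i=\frac12+\frac14u_i$ defines a Poncelet model.

For generic $\vartheta$ and small $\delta>0$, the values $p_i=\frac12+\delta\tan(\vartheta+\pi i/n)$ define a regular model. For prime $n\ge3$ and no self transitions, this gives $n-1$ different CLHMMs with one output distribution.

**Distinct emissions are needed in Theorem 1.** Let $b_0,b_1,b_2$ be distinct and collinear, and let $b$ lie off their line. Without self transitions, the orders $(b_0,b,b_1,b,b_2,b)$ and $(b_0,b,b_2,b,b_1,b)$ have the same distribution, although their emissions are not collinear. To see this, apply the case $n=3$ separately to the even and the odd shifts in (1).

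**All self transitions are needed in Theorem 3.** Take a binary three-state model with distinct emissions and $a_2=0$. Expand $\ell_2$ as a linear combination of $\ell_0$ and $\ell_1$. Every term of $F_m$ becomes the cyclic sum of one run of $\ell_0$ followed by one run of $\ell_1$, which reversal leaves unchanged. The model and its reversal therefore have the same distribution for all $a_0,a_1$.

## 7 Conclusions

We have characterised when the shortest cyclic sequences determine the order of the states of a CLHMM with $n\ge3$ distinct emissions. The exceptions are exactly the Poncelet models. Outside that family, lengths $n$ and $n+1$ determine all the parameters. This covers every model with distinct emissions whose emission matrix has rank at least three.

A Poncelet model is never identifiable without self transitions, and is always identifiable when every state has one. When only some states have one, Theorems 1 and 2 leave at most two candidates, or $\varphi(n)$ in the regular case, but we have not determined in general when longer sequences separate them. Our results concern exact distributions and give no bound on the number of training contours.
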